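# Sharp Accuracy Orders for Event-Based Discretizations of Rigid Bodies with Patch Contacts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Event-based discretizations for optimal control spend one finite element on every contact phase, but bodies with patch contacts can undergo infinitely many impacts in finite time. This paper determines how accurately $N$ elements can represent frictionless trajectories under smooth forces, with no assumption on the switching structure. We first show that accumulating impacts cost no order. If the contact geometry is regular and impacts dissipate energy, then for every $\eta>0$ every trajectory lies within $\varepsilon$ of a concatenation of $O(\varepsilon^{-\eta})$ smooth contact phases. The actual obstacle is degenerate patch geometry. For two padded polygons, the supremum of the orders valid for all trajectories is exactly $3/2$. For two padded polytopes in space, the best uniform order is one. Both barriers hold for every mesh and every polynomial degree.

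## I. INTRODUCTION

Direct optimal control replaces a trajectory by finitely many polynomial pieces. For systems with contact, high accuracy is sought by placing the breakpoints at impacts and contact changes. For discontinuous ODE, this idea restores the order of the underlying Runge-Kutta (RK) method [1], [2]. The FESD-J method [3] carries it over to impacts. Dietz, Nurkanović, Albrecht and Diehl [4] extended FESD-J to patch contacts between padded polygons, using equivalent contact points [5] and Moreau's inelastic impact law [6].

These constructions presuppose enough elements to capture every switch. With patch contacts, no finite number need be enough. A rocking block has infinitely many impacts even if each of them is inelastic [7]. With more contact points, the impact sequence can be irregular, and impacts can accumulate at some contacts while others are still open [8]. Since an optimizer chooses the trajectory, such behavior cannot be excluded in advance.

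Earlier treatments of accumulations cover particular situations. For one contact pressed shut by a nonzero force, the tail of the impact sequence can be truncated with controlled error [9], [10]. Acary [11] encloses events in short first-order steps and observes higher order in experiments that include accumulations. To our knowledge, the attainable order has not been determined for all trajectories of a system with several contacts.

### A. Contribution

We determine the order with which $N$ polynomial pieces of degree less than $p$, on a freely chosen mesh, approximate the velocity in the worst case.

| Contact geometry | Order in $N$ | Result |
|---|---|---|
| Regular, any number of contacts | $p$ | Theorem 1 |
| Two padded polygons, $p\ge2$ | every order below $3/2$, none above | Theorem 2 |
| Two padded polytopes in space | $1$ | Theorem 3 |

Theorem 1 requires no transversality, strict complementarity or analyticity (Section III). For two padded polygons it applies except where a patch shrinks to a point. At every such configuration its conclusion fails, and for two equal polygons it fails already under constant forces (Section IV).

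The main tool is an estimate showing that the *first* impacts at the individual contacts control all later impacts. Its proof uses the energy relative to a smooth comparison motion, an idea from Ballard's uniqueness theorem [12]. We combine it with an induction over the number of walls, as is familiar from collision counts in billiards [13].

### B. Notation

Velocities are right-continuous and of bounded variation, with left limit $\nu^-$ and jump $\Delta\nu=\nu-\nu^-$. Smooth means $C^\infty$. We write $|a|_M^2=a^\top Ma$ and $s_+=\max(s,0)$. The letters $c,C$ denote positive constants that may change between occurrences, and $a\asymp b$ means $cb\le a\le Cb$. Dividing an interval means removing finitely many points, so the pieces are open.

We denote by $E_{N,p}(\nu)$ the infimum of $\|\nu-\hat\nu\|_{L^\infty}$ over all piecewise polynomials $\hat\nu$ with at most $N$ pieces of degree less than $p$. The breakpoints are free, and $\hat\nu$ may jump.

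## II. CONTACT GEOMETRY AND EQUATIONS OF MOTION

Section II-A states the dynamics. Section II-B defines regular configurations and classifies those of padded polygons.

### A. Dynamics with Dissipative Impacts

Let $K\subset\mathbb R^n$ be the set of nonpenetrating configurations, and let $N_K(q)$ be the polar of its tangent cone. On a subinterval of $[0,T]$, consider

$$\dot q=\nu,\qquad q\in K,\tag{1a}$$

$$M(q)\,d\nu=f(t,q,\nu)\,dt+dR,\qquad -dR\in N_K(q),\tag{1b}$$

$$|\nu|_M^2\le|\nu^-|_M^2-\kappa|\Delta\nu|_M^2.\tag{1c}$$

Here $M$ is smooth, symmetric and positive definite, $f$ is smooth, and $\kappa>0$. The inclusion refers to the density of $dR$ with respect to $|dR|$.

Moreau's law, which is the law used in [4], takes $\nu$ to be the $M$-projection of $\nu^-$ onto the tangent cone. It satisfies (1c) with $\kappa=1$. Its version with restitution $e<1$ has $\kappa=(1-e)/(1+e)$.

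Our upper bounds hold for all solutions whose states lie in a fixed compact set $Q$, so uniqueness is not needed. Their constants depend on $f$ only through bounds on finitely many derivatives. In particular, they are uniform over bounded sets of piecewise constant controls on a fixed control grid.

### B. Regular Configurations and Vanishing Patches

We call $q^*\in K$ *regular* if, near $q^*$,

$$K=\{q\mid g_i(q):=n_i^\top\phi(q)\ge0,\ i=1,\dots,m\},$$

where the $n_i\in\mathbb R^d$ are constant and $\phi$ is a $C^1$ map whose Jacobian has rank $d$ and the form

$$J(q)=\mathcal J\big(q,|\psi_1(q)|,\dots,|\psi_l(q)|\big).\tag{2}$$

The functions $\mathcal J,\psi_j$ are smooth, and $\psi_j(q^*)=0$. This includes interior points and any family of smooth constraints with independent gradients. The $n_i$ may be dependent, and the absolute values allow jumps in curvature.

A *branch* $J^*$ results from replacing each $|\psi_j|$ by $\psi_j$ or $-\psi_j$. An index set $A$ is *independent* if the $n_i$, $i\in A$, are linearly independent. A branch and an independent set define a *mode*,

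$$\dot q=\nu,\qquad M\dot\nu=f+\sum_{i\in A}J^{*\top}n_i\lambda_i,\qquad \frac{d}{dt}(n_i^\top J^*\nu)=0\quad(i\in A).\tag{3}$$

Eliminating $\lambda$ turns (3) into a smooth ODE. Finitely many modes suffice on a compact set of regular configurations.

A padded polygon or polytope is the $r$-neighborhood of a full-dimensional convex polygon or polytope, called its core. For two planar bodies, $q=(c_1,\xi_1,c_2,\xi_2)$ collects positions and orientations, $M$ is constant, and $K$ is the set where the cores have distance at least $2r$. The second body may also be fixed. A contact configuration is a *vanishing patch* if both bodies have a flat side on the common tangent line and these sides share exactly one point. Let

$$H(s)=-\log\cos(s_+),\qquad H'(s)=\tan(s_+).$$

**Proposition 1.**

(a) *For two padded polygons, every feasible configuration other than a vanishing patch is regular.*

(b) *At a vanishing patch $q^*$, there are analytic functions $z,\alpha,\vartheta$ that vanish at $q^*$ and have independent gradients, such that locally*

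$$K=\{g_+\ge0,\ g_-\ge0\},\qquad g_\pm=z-H(\alpha\pm\vartheta).\tag{4}$$

*Up to sign and an additive constant, $\vartheta=(\xi_1-\xi_2)/2$.*

(c) *For a padded polytope in space and a fixed half-space, every feasible configuration is regular.*

Appendix A proves this by examining the Minkowski difference of the cores. A patch of positive length gives two independent constraints, one for each end. At a vanishing patch their normals merge.

## III. FULL ORDER WITH INFINITELY MANY IMPACTS

Section III-A gives the result for regular configurations, and Section III-B states the estimate behind it.

### A. Approximation by Few Modes

**Theorem 1.** *Suppose all configurations in $Q$ are regular. For every $\eta>0$ there is a constant $C$ with the following property. For every solution of (1) in $Q$ and every $\varepsilon\in(0,1)$, the time interval can be divided into at most $C\varepsilon^{-\eta}$ pieces, on each of which $(q,\nu)$ is within $\varepsilon$ of a solution of one mode. This mode solution satisfies $g_i\ge-\varepsilon$ for all $i$, and $|g_i|\le\varepsilon$, $\lambda_i\ge-\varepsilon$ for $i\in A$.*

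The proof is given in Appendix C. The theorem has the following consequences for discretization.

**Corollary 1.** *Under the same assumptions, uniformly over all solutions in $Q$:*

(a) *At most $C_\eta\varepsilon^{-\eta}$ velocity jumps exceed $\varepsilon$.*

(b) *$E_{N,p}(\nu)\le C_pN^{-p}$ for every $p$.*

(c) *For an RK method of order $p$ and large $N$, there are a mesh with at most $N$ elements and one mode per element such that the one-step errors, measured from the exact solution, sum to at most $CN^{-p}$.*

*Proof.* Jumps inside a piece are at most $2\varepsilon$, which gives (a). For the other parts, take $\varepsilon=N^{-p-1}$ and $\eta=1/(p+1)$, and add $N$ equidistant points. This gives $O(N)$ elements of length $O(1/N)$. Mode solutions have uniformly bounded derivatives, so Taylor's formula gives (b), and each RK step has error $O(N^{-p-1})$. Finally, rescale $N$ by a constant. ∎

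Dissipation is necessary for these uniform bounds. An elastic ball bouncing with small speed $w$ has about $1/w$ impacts of size $2w$ per unit time.

### B. Decay of Impacts

Near a regular configuration, set

$$x=\phi(q),\qquad v=J\nu,\qquad G=(JM^{-1}J^\top)^{-1},\qquad F=G(JM^{-1}f+\dot J\nu).$$

Then (1) gives

$$\dot x=v,\qquad G\,dv=F\,dt+\sum_in_i\,d\Lambda_i,\qquad 0\le g_i=n_i^\top x\ \perp\ d\Lambda_i\ge0.\tag{5}$$

Since $\Delta\nu=M^{-1}J^\top G\,\Delta v$, inequality (1c) also holds with $(v,G)$ in place of $(\nu,M)$.

For polynomials $\tilde G(t),\tilde F(t)$, with $\tilde G$ symmetric positive definite, and an independent set $A$, define $a^A(t),\lambda^A(t)$ by

$$\tilde Ga^A=\tilde F+\sum_{i\in A}n_i\lambda_i^A,\qquad n_i^\top a^A=0\quad(i\in A).$$

**Proposition 2.** *Let (5) and the dissipation inequality hold on an interval $I$ of length at most one. Suppose that*

$$\int_I\big(|F-\tilde F|+|G-\tilde G|\big)\,dt\le\varepsilon\le\tfrac12.$$

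*Then $I$ can be divided into at most $C\log^{m+1}(1/\varepsilon)$ pieces. On each piece, some independent set $A$ satisfies*

$$\Big|v(t)-v(s)-\int_s^ta^A\Big|\le C\varepsilon,\qquad \lambda^A\ge0,\qquad g_i\le C\varepsilon\quad(i\in A).$$

*The constant depends only on $\kappa$, the $n_i$, the polynomial degrees, and bounds for $v,G^{\pm1},\dot G,\tilde G^{\pm1},\tilde F$.*

Appendix B contains the proof. Its idea is to group the motion into rounds, each of which ends once every relevant contact has closed. The energy dissipated in one round bounds, up to a constant, all energy dissipated later. The remaining dissipation therefore decays geometrically. Within a round fewer contacts take part, which permits induction.

## IV. ORDER BARRIERS FOR DEGENERATE PATCHES

We treat planar bodies in Section IV-A, give an example with constant forces in Section IV-B, and turn to spatial bodies in Section IV-C.

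All lower bounds use the same *alternation argument*. Suppose a fixed linear function of $\nu$ takes values of alternating sign and modulus at least $w$ at $pN+1$ successive times. Then $E_{N,p}(\nu)\ge cw$. Indeed, by right-continuity we may move these times off the breakpoints. One piece contains $p+1$ of them, and a polynomial of degree less than $p$ cannot change sign $p$ times.

### A. Two Padded Polygons

**Theorem 2.** *Consider any two padded polygons with Moreau's law.*

(a) *For every compact $Q$, every $\gamma<3/2$ and every $p\ge2$, all solutions in $Q$ satisfy $E_{N,p}(\nu)\le C_\gamma N^{-\gamma}$.*

(b) *For every vanishing patch and every integer $k\ge1$, there are an analytic force $f(t)$ and a single solution ending at that configuration such that*

$$E_{N,p}(\nu)\ge c\,(pN)^{-\frac32-\frac1{2k}}\qquad\text{for all }N,p.$$

The proof is in Appendix E. The exponent can be anticipated as follows. A body rocking with speed $w$ on a patch of length $\ell$ needs time $w/\ell$ for one swing and loses a fraction $\ell^2$ of its energy at each impact. It thus makes about $\min(\ell/w,\ell^{-2})$ swings of that size in unit time. This number is largest at $\ell=w^{1/3}$, where it equals $w^{-2/3}$.

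Part (b) rests on the next proposition, proved in Appendix D. Write $y=z-H(\alpha)$.

**Proposition 3.** *Let $\bar q$ be smooth up to time $t^*$, with $\bar q(t^*)$ a vanishing patch. Suppose that, for $t<t^*$,*

$$y(\bar q)=\vartheta(\bar q)=0,\qquad \alpha(\bar q)=(t^*-t)^k\bar\alpha(t),\qquad M\ddot{\bar q}=f(t)+\bar\lambda(t)\nabla y(\bar q),\tag{6}$$

*where $\bar\alpha,\bar\lambda$ are smooth and positive up to $t^*$. Then the same force admits a solution with Moreau's law that ends at $\bar q(t^*)$ and has impact times $t_j\uparrow t^*$ with*

$$t^*-t_j\asymp j^{-\frac1{2k}},\qquad |\dot\vartheta(t_j)|\asymp j^{-\frac32-\frac1{2k}}.$$

*The signs of $\dot\vartheta(t_j)$ alternate.*

### B. Two Equal Polygons under Constant Forces

Take two free bodies with equal shape and inertia, for example padded squares. Place the second at the point reflection of the first through an endpoint of a flat side. This is a vanishing patch $q^*$. Apply the constant generalized force $f=-\nabla z(q^*)$, which presses the bodies together.

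Reflecting through the contact point and exchanging the bodies preserves $M,f,z,\alpha$ and reverses $\vartheta$. At time $t^*$, give the bodies small opposite velocities along the flat sides, with $\dot\alpha<0$. Solve backward under the analytic equality constraint $z+\log\cos\alpha=0$. By uniqueness for this ODE, the solution is symmetric, so $\vartheta=0$. Its multiplier is close to one. Hence (6) holds with $k=1$.

Proposition 3 and the alternation argument give a trajectory with

$$E_{N,p}(\nu)\ge c\,(pN)^{-2}.$$

On this trajectory of the model in [4], no collocation scheme approximates the velocity in the maximum norm with order above two, wherever its breakpoints are placed.

### C. Two Padded Polytopes in Space

**Theorem 3.** *For any two padded polytopes in $\mathbb R^3$, one of them fixed, there are a smooth force, a horizon $T$ and a compact set $Q$ such that*

$$\frac{c}{pN}\le\sup E_{N,p}(\nu)\le\frac CN\qquad\text{for all }N,p.$$

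*The supremum is over the solutions in $Q$.*

The construction in Appendix F uses two nearly parallel edges, along which the contact point oscillates rapidly. No impact occurs, so changing the impact law cannot remove this barrier. Unlike in Theorem 2(b), the trajectory depends on $pN$.

## V. CONCLUSION AND OUTLOOK

Accumulations of dissipative impacts do not limit the order that an adaptive mesh can reach, provided the contact geometry is regular. Degenerate patches limit it to $3/2$ for two padded polygons and to one for two padded polytopes in space.

The positive results concern approximation and consistency. Convergence of computed optimal controls additionally requires stability with respect to the residuals. We do not claim this, since simultaneous impacts can destroy continuous dependence on the data [12]. Friction and the exact order for more than two polygons are left open.

## VI. APPENDIX

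### A. Proof of Proposition 1

Let $P_1,P_2$ be the cores, $D=P_1-P_2$, and $\Gamma=\log(\operatorname{dist}(0,D)/2r)$, so that $K=\{\Gamma\ge0\}$. The boundary of $D$ consists of translates of the edges of $P_1$ and $-P_2$, ordered by their inner normal angles.

Suppose two consecutive edges with angles $\gamma\le\gamma'$ meet at a point with polar coordinates $(\rho,\theta)$. Suppose also that the point of $D$ nearest to the origin lies on these edges and is not one of their other endpoints. The separating direction then lies in $[\gamma,\gamma']$, and the distance is the maximum of $\rho\cos(\,\cdot-\theta)$ over this interval. Hence

$$\Gamma=\log(\rho/2r)-H(\gamma-\theta)-H(\theta-\gamma').\tag{7}$$

Fix a contact configuration $q^*$.

*Case 1: At most one body has a flat side on the tangent line.* Near $q^*$, formula (7) holds with a vertex that depends analytically on $q$. At most one $H$-term is present, namely the one belonging to that side. Since $H'(s)=\tan((s+|s|)/2)$, the gradient has the form (2). Translating the first body shows that it is nonzero. Thus $q^*$ is regular.

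*Case 2: Two flat sides overlap in a segment of positive length.* Let $\gamma_1,\gamma_2$ be the angles of the corresponding edges of $D$. For the orderings $\gamma_1\le\gamma_2$ and $\gamma_2\le\gamma_1$, formula (7) gives functions $\phi_1$ and $\phi_2$. Both are defined on a full neighborhood and have gradients of the form (2). They agree where $\gamma_1=\gamma_2$.

The distance is a minimum over pairs of material points. Its directional derivative at $q^*$ is therefore the least normal relative velocity over the patch. This is the minimum of two linear forms, one for each end. They are independent, because they have the same force components and different torque components.

It follows that $\nabla\phi_1(q^*)$ and $\nabla\phi_2(q^*)$ are these two forms divided by $2r$, and that their difference is a positive multiple of $\nabla(\gamma_1-\gamma_2)$. Near $q^*$, the function $\phi_1-\phi_2$ thus has the sign of $\gamma_1-\gamma_2$. Hence $\Gamma=\min(\phi_1,\phi_2)$, and $q^*$ is regular.

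*Case 3: Vanishing patch.* The nearest point is an outer endpoint of the two collinear edges. After reversing the orientation if necessary, (7) at this vertex reads

$$\Gamma=\log(\rho/2r)-H\big(\max(\gamma_1,\gamma_2)-\theta\big).$$

Set $z=\log(\rho/2r)$, $\alpha=(\gamma_1+\gamma_2)/2-\theta$ and $\vartheta=(\gamma_1-\gamma_2)/2$. These are local coordinates for the pose of the first body, and (4) follows.

For (c), choose a maximal affinely independent family of touching vertices, and let $\phi$ collect their gaps. These gaps are smooth and have independent gradients. The gap of every other touching vertex is a fixed linear combination of them. ∎

### B. Proof of Proposition 2

We use Hoffman's bound [14]: the distance of a point from a nonempty polyhedron is at most a constant, depending only on the normals, times the largest violation of the defining constraints.

*Step 1: Fixing signs.* The functions $\lambda_i^A$ and $n_i^\top a^A$ are rational of bounded degree. Let $z_k\in\mathbb C$ be the zeros and poles of those that do not vanish identically. Cut $I$ at the points

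$$\operatorname{Re}z_k\pm2^j\varepsilon,\qquad 0\le j\le1+\log_2(1/\varepsilon).$$

On pieces of length at most $2\varepsilon$, replace $\tilde F$ by zero and always take $A=\emptyset$. This changes the hypothesis and the conclusion only by $C\varepsilon$.

On each of the $O(\log(1/\varepsilon))$ pieces, each of our rational functions $\rho$ now either vanishes identically, or has no zero and satisfies $\int|\dot\rho/\rho|\le C$. This follows from $|\dot\rho/\rho|\le\sum_k|t-\operatorname{Re}z_k|^{-1}$, counted with multiplicity. In particular, $|\rho|$ is comparable to its supremum. From now on, $I$ is one such piece.

For an index set $S$, let $a_S$ minimize $\frac12a^\top\tilde Ga-\tilde F^\top a$ over the cone

$$\mathcal C_S=\{a\mid n_i^\top a\ge0,\ i\in S\}.$$

By the KKT conditions and Carathéodory's theorem, at a given time $a_S=a^{A}$ for an independent $A=A(S)\subset S$ with $\lambda^A\ge0$. The KKT sign conditions persist on $I$, so the same $A(S)$ works at all times.

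*Step 2: First contacts control the motion.* Consider $[s_0,s_1)$ with $s_0\in I$ and $s_1\le\sup I$. Let $S$ be the set of indices for which $g_i$ has a zero there, and let $\tau_i$ be the first such zero. Put $\delta=\varepsilon+\max_{i\in S}|\Delta v(\tau_i)|$, with an empty maximum equal to zero. We claim that, on this interval,

$$\Big|v(t)-v(s)-\int_s^ta_S\Big|\le C\delta,\qquad \sum_{s_0<t<s_1}|\Delta v(t)|^2\le C\delta^2.\tag{8}$$

Since $n_i^\top v^-\le0\le n_i^\top v$ at a zero of $g_i$, we have

$$|n_i^\top v(\tau_i)|\le C\delta.\tag{9}$$

Number $S=\{1,\dots,k\}$ so that $\tau_1\le\dots\le\tau_k$, and set $\tau_0=s_0$, $\tau_{k+1}=s_1$. For $S_j=\{1,\dots,j\}$, write

$$a_j=a_{S_j},\qquad A_j=A(S_j),\qquad b_j=\tilde Ga_j-\tilde F=\sum_{i\in A_j}n_i\lambda_i^{A_j},$$

$$\mathcal F_j=\{w\in\mathcal C_{S_j}\mid n_i^\top w=0,\ i\in A_j\}.$$

Then $a_j\in\mathcal F_j$, and $b_j$ is orthogonal to $\mathcal F_j$. We prove by induction on $j\le k$ that

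$$\Big|v(t)-v(s)-\int_s^ta_j\Big|\le C\delta\ \text{ on }[s_0,\tau_j],\qquad (b_j^\top x)(\tau_j)\le C\delta^2.\tag{10}$$

For $j=0$ this is trivial.

*Propagation.* By (9) and (10), $n_i^\top v(\tau_j)\ge-C\delta$ for $i\le j$, and $|n_i^\top v(\tau_j)|\le C\delta$ for $i\in A_j$. Hoffman's bound gives $w_0\in\mathcal F_j$ within $C\delta$ of $v(\tau_j)$. Define

$$w(t)=w_0+\int_{\tau_j}^ta_j\in\mathcal F_j,\qquad \mathcal E=\tfrac12|v-w|_G^2+b_j^\top x.$$

Both terms of $\mathcal E$ are nonnegative, and $\mathcal E(\tau_j)\le C\delta^2$. On $(\tau_j,\tau_{j+1})$,

$$G\,d(v-w)=(e-b_j)\,dt+\sum_{i\le j}n_i\,d\Lambda_i,\qquad e=F-\tilde F-(G-\tilde G)a_j,$$

where $\int|e|\le C\varepsilon$. Multiply by $\frac12(v+v^-)-w$ and use the following facts.

- We have $w^\top n_i\ge0$ for $i\le j$, and $w^\top b_j=0$.
- We have $n_i^\top v=0$ wherever $g_i=0$ and $v$ is continuous. At jumps, the dissipation inequality applies.
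- By Step 1, $\dot b_j^\top x\le\chi\,b_j^\top x$ for a function $\chi\ge0$ with $\int\chi\le C$.

The terms $\pm b_j^\top v$ cancel, and we obtain

$$\mathcal E(t)+c\sum_{\tau_j<s\le t}|\Delta v(s)|^2\le\mathcal E(\tau_j)+\int_{\tau_j}^t\Big((C+\chi)\mathcal E+C|e|\sqrt{\mathcal E}\Big).$$

Gronwall's inequality bounds the left side by $C\delta^2$ for $t<\tau_{j+1}$. For $j=k$, this and the bounds from the earlier intervals prove (8). For $j<k$, the jump at $\tau_{j+1}$ is at most $\delta$. Thus both estimates in (10), still with $a_j,b_j$, extend to $\tau_{j+1}$.

*Adding a contact.* Let $\beta=(-n_{j+1}^\top a_j)_+$, $\bar\beta=\sup_I\beta$ and $L=\tau_{j+1}-s_0$. If $\bar\beta=0$, then $a_{j+1}=a_j$ and $b_{j+1}=b_j$, and the induction step is complete.

Otherwise $\beta\asymp\bar\beta$. By (9) and the estimate just obtained,

$$\dot g_{j+1}(t)\ge-C\delta+c\bar\beta(\tau_{j+1}-t)\qquad\text{on }[s_0,\tau_{j+1}].$$

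Since $g_{j+1}(s_0)\ge0=g_{j+1}(\tau_{j+1})$, integration gives

$$\bar\beta L\le C\delta.\tag{11}$$

We also have $|a_{j+1}-a_j|+|b_{j+1}-b_j|\le C\beta$. To see this, relax the last constraint to $n_{j+1}^\top a\ge-\sigma$, $0\le\sigma\le\beta$. The minimizer passes from $a_{j+1}$ to $a_j$. It is continuous and piecewise affine in $\sigma$. Its slopes are bounded, because each piece solves an equality-constrained problem for an independent set.

By (11), we may therefore replace $a_j$ by $a_{j+1}$ on the entire past interval $[s_0,\tau_{j+1}]$. This proves the first estimate in (10) for $j+1$.

Together with (9), that estimate gives $g_i(\tau_{j+1})\le C\delta L$ for $i\in A_{j+1}$. Hoffman's bound yields $x'\in\mathcal F_{j+1}$ within $C\delta L$ of $x(\tau_{j+1})$. Since $b_j^\top x'\ge0$, at time $\tau_{j+1}$ we get

$$b_{j+1}^\top x=b_{j+1}^\top(x-x')\le b_j^\top x+C\bar\beta\,\delta L\le C\delta^2.$$

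This completes the induction.

*Step 3: Counting.* We claim that if at most $k$ gaps have a zero in an open interval $I'\subset I$, then at most $(C\log(1/\varepsilon))^k$ jumps in $I'$ exceed $C\varepsilon$. For $k=0$ there are no jumps.

Suppose exactly $k\ge1$ gaps have a zero. Let $t_0=\inf I'$. Let $t_{l+1}$ be the infimum of all $t\in I'$ such that each of these gaps has a zero in $(t_l,t]$. If there is no such $t$, put $t_{l+1}=\sup I'$ and stop. Fewer than $k$ gaps have a zero in $(t_l,t_{l+1})$.

Let $D_l$ be the sum of $|\Delta v(t)|^2$ over $t\in I'$, $t>t_l$. If $t_{l+1}<t'<\sup I'$ and $s_0>t_l$ is close enough to $t_l$, all first contacts from $s_0$ on occur by time $t'$. Apply (8), and let $s_0\downarrow t_l$ and then $t'\downarrow t_{l+1}$. For some $C_1>1$ this gives

$$D_l\le C_1(\varepsilon^2+D_l-D_{l+1}),\qquad\text{that is,}\qquad D_{l+1}\le(1-C_1^{-1})D_l+\varepsilon^2.$$

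The argument includes the case $t_{l+1}=t_l$.

By (8), $D_0\le C$. After $O(\log(1/\varepsilon))$ rounds, either $I'$ is exhausted or $D_l\le2C_1\varepsilon^2$. Applying the induction hypothesis within each round proves the claim.

Finally, cut $I$ at these large jumps. On each remaining piece, apply (8) with $s_0$ tending to the left endpoint. The set $S$ is eventually constant, and $\delta\le C\varepsilon$. Take $A=A(S)$. For $i\in A$, estimates (8) and (9) give $|\dot g_i|\le C\varepsilon$, and $g_i$ has a zero. Hence $g_i\le C\varepsilon$. ∎

### C. Proof of Theorem 1

Fix an integer $P>\max(1,1/\eta)$ and put $h=\varepsilon^{1/P}$, which we may assume small. *Few* means at most $C\log^C(1/h)$. By compactness, during any interval of length at most $h$ the solution stays well inside one of finitely many neighborhoods on which all branches have uniformly full rank.

Call such an interval *$\delta$-smooth* if on it $\nu$ is within $C\delta$ of a function whose derivatives up to order $P$ are bounded by $C$. The constants may grow in each of the boundedly many iterations below.

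**Lemma 1.** *Let $I$ be $\delta$-smooth, with $h^P\le\delta\le C$.*

(a) *Every smooth function of $(t,q,\nu)$ is within $C\delta$ of a polynomial in $t$ of degree less than $P$. For smooth $\psi(q)$, there is a polynomial $\tilde\psi$ of degree at most $P$ with $|\dot\psi-\dot{\tilde\psi}|\le C\delta$ and $|\psi-\tilde\psi|\le C\delta h$.*

(b) *If $J$ has the form (2), then $I$ can be divided into at most $C$ pieces, on each of which some branch satisfies*

$$\sup|J-J^*|+\int|\dot J-\dot J^*|\le C\delta h.$$

*Proof.* For (a), substitute the approximation of $\nu$ and its primitive, and expand in $t$. The Taylor remainder is $O(h^P)$. For the second statement, apply the first to $\nabla\psi^\top\nu$ and integrate.

For (b), cut $I$ so that each $\tilde\psi_j$ is monotone and of constant sign. Suppose $\tilde\psi_j\ge0$ on a piece. Then $|\psi_j|-\psi_j$ is $O(\delta h)$, and its variation is at most

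$$2\int_{\{\tilde\psi_j\le C\delta h\}}\big(|\dot{\tilde\psi}_j|+C\delta\big)\,dt\le C\delta h.$$

The other sign is symmetric. The chain rule completes the proof. ∎

On a $\delta$-smooth interval, choose branches by Lemma 1(b). By Lemma 1(a), the branch values of $G$ and $F$ are within $C\delta h$ and $C\delta$ of polynomials $\tilde G$ and $\tilde F$, respectively. Proposition 2 applies with tolerance $C\delta h$ and produces few pieces.

On each piece, $\rho(t)=v(t)-v(s)-\int_s^ta^A$ is $O(\delta h)$, and

$$d\nu=M^{-1}\big(f+J^\top(Ga^A-F)\big)\,dt+M^{-1}J^\top G\,d\rho.$$

The coefficient of $d\rho$ is Lipschitz, so this term integrates by parts to $O(\delta h)$. Moreover, $\lambda^A$ is within $C\delta$ of the multiplier of mode (3) at $(t,q,\nu)$. The first term thus differs from the acceleration of that mode by $O(\delta h)$ in $L^1$.

By Gronwall's inequality, $(q,\nu)$ is within $C\delta h$ of a mode solution. This solution satisfies the stated conditions on $g_i$ and $\lambda_i$ with tolerance $C\delta$. In particular, each piece is $\delta h$-smooth.

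Start with $O(1/h)$ intervals of length at most $h$. They are $1$-smooth because $\nu$ is bounded. Apply the construction for $\delta=1,h,\dots,h^P$. We obtain tolerance $C\varepsilon$ with at most $Ch^{-1}\log^C(1/h)\le C\varepsilon^{-\eta}$ pieces. Rescaling $\varepsilon$ finishes the proof. ∎

### D. Proof of Proposition 3

*Local equations.* After a linear change of coordinates, $M$ is the identity. We work in a neighborhood of the vanishing patch on which $H'(\alpha+|\vartheta|)\le\ell_0$, for a small constant $\ell_0$. Set

$$x=(y,\vartheta),\qquad v=\dot x,\qquad \ell=H'(\alpha).$$

The Jacobian $J$ of $x$ has the form (2) with $\psi_1=\alpha$. Define $G,F$ as in Section III-B. Let $\Pi$ be the orthogonal projector onto $\ker J$, so that $\nu=\Pi\nu+J^\top Gv$.

We have $dR=\sum_\pm\nabla g_\pm\,d\Lambda_\pm$ and $\nabla g_\pm=J^\top(1,\mp\ell)+O(|\vartheta|)$. With $\Lambda=\Lambda_++\Lambda_-$, it follows that

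$$G\,dv=F\,dt+\sum_\pm(1,\mp\ell)\,d\Lambda_\pm+O(|\vartheta|)\,d\Lambda,\tag{12}$$

$$d(\Pi\nu)=(\dot\Pi\nu+\Pi f)\,dt+O(|\vartheta|)\,d\Lambda.\tag{13}$$

For $\zeta=\pm1$, put

$$e_\zeta=(\ell,\zeta),\qquad m_\zeta=e_\zeta^\top Ge_\zeta\asymp1,\qquad \mu_\zeta=-e_\zeta^\top F.$$

Suppose contact persists and $\alpha>|\vartheta|$. An *arc* is an interval on which $\zeta=\operatorname{sgn}\vartheta$ is constant and nonzero. There $s=|\vartheta|$ satisfies $y=H(\alpha+s)-H(\alpha)$, and the motion is smooth with bounded acceleration. Hence $v=e_\zeta\dot s+O(s)$ and $\dot v=e_\zeta\ddot s+O(s+|\dot s|)$. Multiplying (12) by $e_\zeta$ gives

$$m_\zeta\ddot s=-\mu_\zeta+O(s+|\dot s|).\tag{14}$$

The first component of (12) shows that the contact force is $-F_1+O(|\mu_\zeta|+s+|\dot s|)$.

At a zero of $\vartheta$, the incoming $v^-$ is a nonnegative multiple of some $-e_\zeta$. Moreau's law preserves $\Pi\nu$ and projects $v^-$, in the metric $G$, onto the cone generated by $e_+$ and $e_-$. The result is parallel to $e_{-\zeta}$ and has norm $|v^-|_G\cos\omega$. Here $\omega\asymp\ell$ is the $G$-angle between $-e_+$ and $e_-$.

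For smooth positive functions $\tilde\mu_\pm(t)$, define the amplitude $w\ge0$ by

$$w^2=\tfrac12m_\zeta\dot s^2+\tilde\mu_\zeta s.$$

At zeros of $\vartheta$ we have $w=w^-\cos\omega$. On arcs, (14) gives

$$|\dot w|\le\Big(C+\frac{|\dot{\tilde\mu}_\zeta|}{2\tilde\mu_\zeta}\Big)w+C\big(|\mu_\zeta-\tilde\mu_\zeta|+s\big).\tag{15}$$

*Backward construction.* Let $\tau=t^*-t$ and $\bar\ell=\ell(\bar q)\asymp\tau^k$. Along $\bar q$, (6) gives $F=(-\bar\lambda,0)$, so $\mu_\pm=\bar\lambda\bar\ell$. Take $\tilde\mu_\pm=\bar\lambda\bar\ell$ and put $\varrho=w/\tau^{3k+1}$.

Start at a small $\tau_0>0$ with $q=\bar q$ and $\Pi\nu=\dot{\bar q}$. Let $v$ be the negative multiple of $e_+$ for which $\varrho=1$. Follow the constraint $g_+=0$ backward in time until $\vartheta$ returns to zero. Invert the impact map described above, continue on $g_-=0$, and repeat.

We show that there are $L\ge1$ and $T_0>0$, independent of $\tau_0$, such that $\varrho\in[1/(4L),4L]$ for $\tau\le T_0$. Assume this up to the current time. The constants below do not depend on $L$, provided $T_0$ is small in terms of $L$.

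Let $d=|q-\bar q|+|\Pi\nu-\dot{\bar q}|$. This function is continuous and vanishes at $\tau_0$. Comparing (13) with the same equation for $\bar q$ gives $|\dot d|\le C(d+w)$. Therefore $d\le CL\tau^{3k+2}\le w$, and

$$|q-\bar q|+|\nu-\dot{\bar q}|\le Cw\le CL\tau^{2k+1}\bar\ell.$$

It follows that $\alpha>|\vartheta|$, that $\ell\asymp\tau^k$, and that the contact force is positive. The construction is thus a solution with Moreau's law.

By (14), $-\ddot s\asymp\tau^k$. An arc beginning at $\tau$ with ratio $\varrho$ therefore has length comparable to $\varrho\tau^{2k+1}$. By (15), $|\dot w|\le kw/\tau$, so on arcs

$$-4k-1\le\frac{d\log\varrho}{d\log\tau}\le-2k-1.$$

Over one arc, $\log\varrho$ thus decreases by an amount comparable to $\varrho\tau^{2k}$. At the following inverse impact, it increases by $-\log\cos\omega\asymp\tau^{2k}$.

Choose $L$ so that the net change is negative if $\varrho\ge L$ and positive if $\varrho\le1/L$. Then choose $T_0$ so that each change is less than $\log2$. At the beginnings of arcs, $\varrho$ remains in $[1/(2L),2L]$, and in between it remains in $(1/(4L),2L]$. This improves the assumed bound, so the construction continues to $T_0$.

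*Passage to the limit.* Number the impacts forward in time, at $\tau_1>\tau_2>\cdots$. Uniformly in $\tau_0$, we have $\tau_1\asymp T_0$ and $\tau_j-\tau_{j+1}\asymp\tau_j^{2k+1}$. The increments of $\tau_j^{-2k}$ are thus comparable to one. Hence $\tau_j\asymp j^{-1/(2k)}$, and $|\dot\vartheta|\asymp\tau_j^{3k+1}$ at these impacts, with alternating signs.

Let $\tau_0\to0$ along a diagonal subsequence for which all impact times and impact states converge. The arcs converge by continuous dependence for smooth ODE, and the impact relations and estimates pass to the limit. The acceleration on arcs is bounded, and the jumps are $O(\ell w)=O(j^{-2-1/(2k)})$, hence summable. The limit therefore has velocity of bounded variation and is the required solution. ∎

### E. Proof of Theorem 2

For (b), choose an analytic curve $\bar q$ ending at the vanishing patch, with $\vartheta=0$, $\alpha=(t^*-t)^k$ and $z=-\log\cos\alpha$. Define $f$ by (6) with $\bar\lambda=1$. Since $\dot\vartheta$ is a fixed linear function of $\nu$, Proposition 3 and the alternation argument prove (b).

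For (a), fix $\eta>0$ and take $P,h,\varepsilon$ as in Appendix C. By compactness, Proposition 1 and Theorem 1, it suffices to treat solutions within the neighborhood of Appendix D. Testing (1b) with $\nabla z(q^*)$ bounds the total mass of $\Lambda$. We can thus divide time into $O(1/h)$ *cells* $I$ with $|I|+\Lambda(I)\le h$.

The *cost* of an interval is the number of pieces needed so that, on each piece, $\nu$ is within $C\varepsilon$ of a function with second derivative bounded by $C$.

An interval is *one-sided* if $\vartheta$ has the same strict sign $\zeta$ at all contact times in it. There the motion solves (1) for the regular set $\{g_\zeta\ge0\}$. Indeed, if $g_{-\zeta}$ also vanishes, then $\alpha+|\vartheta|\le0$ and the two gradients agree. By Theorem 1, a one-sided interval costs at most $C\varepsilon^{-\eta}$.

**Claim.** *Let $I$ lie in a cell, with $|v|\le W$ on $I$ and $\varepsilon\le W\le C$. Then $I$ can be divided into few pieces, each of which either satisfies $|v|\le CW\sqrt h$ or costs at most $C\varepsilon^{-2/3-\eta}\log(1/h)$. If $W\le C\varepsilon$, then $I$ costs at most $C\varepsilon^{-\eta}$.*

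Starting from $W=C$ and applying the claim $2P$ times gives total cost $O(\varepsilon^{-2/3-2\eta})$. Adding $O(\varepsilon^{-1/2})$ equidistant points yields a piecewise affine approximation with error $C\varepsilon$. As $\eta$ is arbitrary, (a) follows. It remains to prove the claim.

*Preparation.* We may assume that $I$ is not one-sided. It then contains a contact time and a zero of $\vartheta$, so $|x|\le CWh$. By (13),

$$\nu(t)-\nu(s)=\int_s^t(\dot\Pi\nu+\Pi f)+O(W).$$

On a $\delta$-smooth piece with $\delta\ge W$, Lemma 1(b) replaces $\Pi$ by a branch, with an error $C\delta h$ in this equation. By Gronwall's inequality, the resulting pieces are $(\delta h+W)$-smooth. After $P$ iterations, $I$ is divided into at most $C$ pieces that are $W$-smooth. This proves the last assertion of the claim.

Let $b=(G^{-1}F)_1$, which equals $\ddot y$ in free flight. Applying Lemma 1 again, we obtain polynomials $\tilde\mu_\pm,\tilde b$ within $CW$ of the branch values of $\mu_\pm,b$. Their $L^1$ distances from the true values are $O(Wh)$.

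Cut at the critical points of these polynomials and where their moduli cross $2^jWh^{-1/2}$, $j\ge0$. This gives few pieces. On each piece, each polynomial is monotone. Its modulus is either at most $Wh^{-1/2}$, or at least this value and constant up to a factor two. Fix a piece and put $W'=W\sqrt h$.

*Case 1: $\tilde\mu_\zeta\le Wh^{-1/2}$ for some $\zeta$.* Let $\pi=e_\zeta^\top Gv$. Since $e_\zeta^\top(1,\mp\ell)\ge0$, equation (12) gives

$$\pi(t)\ge\pi(s)-CW'\qquad(s<t).$$

Cutting at $\inf\{t\mid\pi\ge-W'\}$ and $\sup\{t\mid\pi\le W'\}$ produces three consecutive, possibly empty, intervals. On them, $\pi<-W'$, $|\pi|\le CW'$ and $\pi>W'$, respectively.

On the two outer intervals, $X=e_\zeta^\top Gx$ is strictly monotone, since $\dot X=\pi+O(Wh)$. At contact times $|y|\le\ell_0|\vartheta|$, so $X=\zeta\vartheta\,(G_{22}+O(\ell_0))$. Cutting at the zero of $X$, if there is one, leaves one-sided intervals.

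On the middle interval, $|\dot\vartheta|\le C(W'+|\dot y|)$. The right derivative of the gap $g=\min(g_+,g_-)$ therefore satisfies

$$|\dot g-\dot y|\le\ell_0|\dot\vartheta|+C|\vartheta|\le\tfrac12|\dot y|+CW'.\tag{16}$$

Moreau's law gives $\dot g=0$ at every contact time, so $|\dot y|\le CW'$ there.

On a flight $(t_1,t_2)$ between two contacts, $\dot y(t)=\int_{t_1}^t\tilde b+O(W')$. If $|\tilde b|\le Wh^{-1/2}$, this is $O(W')$. Otherwise (16) gives

$$\operatorname{sgn}(\tilde b)\,\dot g(t)\ge\tfrac14\sup|\tilde b|\,(t-t_1)-CW'.$$

Since $\int_{t_1}^{t_2}\dot g=0$, we get $\sup|\tilde b|\,(t_2-t_1)\le CW'$, and again $\dot y=O(W')$. Thus $|v|\le CW'$ between the infimum and supremum of the contact times. The remaining parts have no contact and are one-sided.

*Case 2: $\tilde\mu_\pm\ge Wh^{-1/2}$.* The branch values satisfy

$$-2\ell^*F_1^*=\mu_+^*+\mu_-^*\ge Wh^{-1/2},$$

and $|\ell-\ell^*|\le CWh$. Hence $\ell\ge cWh^{-1/2}$. It follows that $\alpha>|\vartheta|$ and that the branch is the true one, so $|\mu_\pm-\tilde\mu_\pm|\le CW$.

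Positivity of $\mu_\pm$ gives $|F_2|\le-\ell F_1$, and we have $-F_1\ge cWh^{-1/2}$. In free flight, therefore,

$$\ddot g_\pm=(1,\mp\ell)^\top G^{-1}F+O(W)\le cF_1+CW<0.$$

Thus $g$ is strictly concave in flight. Since $\dot g=0$ at contact, contact persists once it has been made.

Removing at most two one-sided intervals, we may assume that contact persists and that the piece begins at a zero of $\vartheta$. There $w\le CW$. By Lemma 1(a), $\ell$ is within $CWh$ of a polynomial, and $Wh/\ell\le Ch^{3/2}$. After at most $C$ cuts, and again removing one-sided initial parts, one of the following alternatives holds on the whole piece.

*Case 2a: $\ell\ge\varepsilon^{1/3}/2$.* If $(t_0,t]$ contains exactly $j<\infty$ zeros of $\vartheta$, then (15) and the impact relation give

$$w(t)\le C\big(e^{-cj\varepsilon^{2/3}}w(t_0)+Wh\big).\tag{17}$$

Zeros of $\vartheta$ can accumulate only at times where $w=0$. After at most $C\varepsilon^{-2/3}\log(1/h)$ arcs, we therefore reach $w\le CWh$. These arcs are one-sided, so their total cost is as claimed.

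The bound $w\le CWh$ persists with a larger constant. Indeed, $w$ has no upward jumps, and (17) can be applied from the last time at which the bound held. On the rest of the piece, $|v|\le C(w+|\vartheta|)\le CWh$.

*Case 2b: $\ell\le2\varepsilon^{1/3}$.* Divide the piece into $O(\varepsilon^{-2/3})$ intervals $I'$ with $|I'|+\Lambda(I')\le\varepsilon^{2/3}$. On each of them, $\nu$ varies by $O(\varepsilon^{2/3})$. If $I'$ contains at most one zero of $\vartheta$, it splits into at most two one-sided intervals. Otherwise

$$|\dot\vartheta|\le C\varepsilon^{2/3},\qquad |\vartheta|\le C\varepsilon^{4/3},\qquad |\dot y|\le C(\ell|\dot\vartheta|+|\vartheta|)\le C\varepsilon.$$

Let $\Pi_0$ be the orthogonal projector onto $(\nabla y)^\perp$. Then $\nu=\Pi_0\nu+O(\varepsilon)$, and

$$d(\Pi_0\nu)=(\dot\Pi_0\nu+\Pi_0f)\,dt+O(\varepsilon^{1/3})\,d\Lambda.$$

The coefficient of $dt$ is a smooth function of $(t,q,\nu)$, so it varies by $O(\varepsilon^{2/3})$. Hence $\nu$ is within $C\varepsilon$ of an affine function on $I'$, which therefore has cost one. This proves the claim. ∎

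### F. Proof of Theorem 3

Near any contact configuration, translation along its contact normal has a uniformly positive product with all unit contact reactions. Testing (1b) with this translation and integrating by parts bounds the total mass of $dR$. By compactness, the variation of $\nu$ is uniformly bounded, so $E_{N,1}(\nu)\le C/N$.

For the lower bound, choose one edge of each core. Put the fixed edge on the first coordinate axis, with its midpoint at the origin. Place the free edge parallel to it, with its midpoint at $(0,0,2r)$. Arrange that $(0,0,1)$ and $(0,0,-1)$ lie in the relative interiors of the respective outer normal cones.

In nearby poses, the free edge lies on the line

$$s\mapsto(s,\ b+\beta s,\ 2r+z+\theta s).$$

Complete $(z,\theta,b,\beta)$ to local coordinates centered at the reference pose. Let the system have Lagrangian $\frac12|\nu|_M^2-z$.

For $\beta>0$, put $\sigma=\theta/\beta$. The common perpendicular of the two lines has direction $(0,-\sigma,1)$ and is located at $s=O((|b|+|\sigma|)/\beta)$. While $s$ and $\sigma$ are small, it realizes the distance between the cores, and nonpenetration reads

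$$z\ge Z:=2r\big(\sqrt{1+\sigma^2}-1\big)+b\sigma.$$

Fix small constants $\varrho$ and $T$, and let $0<\beta_0\le\varrho$, $w=\varrho\beta_0$. Start at the point $q_0$ with $\beta=\beta_0$ and all other coordinates zero. Take $\dot z=0$ and $\dot\theta=w$, and let the momenta conjugate to the other four coordinates vanish. Follow the equality constraint $z=Z$, with multiplier $\lambda$.

The energy $\frac12|\nu|_M^2+Z\asymp w^2$ is conserved. Also $Z\ge r\sigma^2/2-Cb^2$ for small $\sigma$, and $|b|\le T\sup|\nu|$. For small $T$, a continuity argument gives

$$|\nu|+|\sigma|\le Cw,\qquad |q-q_0|\le CTw\qquad\text{on }[0,T].$$

Hence $\beta=\beta_0(1+O(\varrho))$ and $s=O(\varrho)$, so the local description remains valid.

Along the motion, $\partial_\theta Z=O(\varrho)$, all other first derivatives of $Z$ are $O(w)$, and $\nabla^2Z=O(\beta_0^{-2})$. With $e_z$ the coordinate vector of $z$, the equations of motion are

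$$M\dot\nu=(\lambda-1)e_z-\lambda\nabla Z+O(w^2),\qquad \ddot z=\nabla Z^\top\dot\nu+O(\varrho^2).$$

They give $\lambda=1+O(\varrho)>0$, so the motion solves (1). They also give $\ddot z=O(\varrho^2)$. Eliminating $\lambda-1$ yields

$$\ddot\theta=-S\,\partial_\theta Z+O(\varrho^2),\qquad S=(M^{-1})_{\theta\theta}-\frac{(M^{-1})_{z\theta}^2}{(M^{-1})_{zz}}\asymp1.$$

The variables $U=\theta/(\beta_0w)$ and $V=\dot\theta/w$ are bounded and satisfy

$$\beta_0\dot U=V,\qquad \beta_0\dot V=-2rS\,U+O(\varrho+T).\tag{18}$$

The other four momenta have derivatives $O(w)$ and so remain $O(Tw)$. Moreover, $\dot z=O(\varrho w)$. Thus $|\nu|\le Cw(|V|+\varrho+T)$. Conservation of energy now gives $U^2+V^2\ge c$, with $c$ independent of $\varrho$ and $T$ once these are small.

By (18), the point $(U,V)$ circles the origin with angular speed at least $c/\beta_0$. Consequently, $\dot\theta$ takes values of alternating sign and modulus at least $c\varrho\beta_0$ at $cT/\beta_0-1$ or more times. Choose $\beta_0$ as a small constant times $1/(pN)$ and apply the alternation argument. ∎
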